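# Partitioning estimators in the nonparametric SLX model: a counterexample and a short proof of a corrected limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Theorems 1 and 2 of Olmo and Sanso-Navarro (2026) state a uniform rate and a normal limit for a partitioning estimator of spatial spillovers. Both are shown to be false under their stated assumptions. In one design the estimator has a chi-squared limit, and its joint least squares version also violates both statements. A corrected normal limit theorem is then given a short proof that uses no convergence of Gram matrices. The errors must be exogenous given regressors and locations, with conditional variance bounded below and conditional fourth moment bounded above. The regressor must be centred given location, or else the partition must be finer than originally required. The theorem covers joint least squares under rank and leverage conditions, and an average of many subsample fits under a rank condition without any leverage condition. No rate valid for all designs is claimed.

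*Keywords:* Spatial regression, partitioning estimator, asymptotic normality, self-normalisation, counterexample

## 1. Introduction

In the SLX model, the outcome of each unit responds to the regressors of the other units through a matrix of spatial weights. To avoid specifying this matrix, one can treat its entries as an unknown function $w$ of distance. Pinkse et al. (2002) and Sun (2016) estimate such functions by series methods in cross sections, and Gupta et al. (2026) do so in dynamic panels. Olmo and Sanso-Navarro (2026), henceforth OS, use piecewise polynomials on $K$ intervals, following Cattaneo and Farrell (2013) and Cattaneo et al. (2020). For a sample of $N$ units, their main results are a uniform error bound of order $\sqrt K/N$ and the asymptotic normality of the studentised estimator.

This paper seeks a simpler proof of the normal limit. **The published statement cannot be proved, because it is false.** Our first contribution is a design that satisfies the assumptions of OS and in which their estimator is inconsistent. Fitting all intervals jointly restores consistency in this design. However, the error is then at least of order $K/N$, and the published $t$-statistic diverges.

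Our second contribution is a corrected theorem with a short proof. The argument of OS passes through four lemmas and three propositions, mostly on the convergence of covariance matrices. Ours needs two facts. The whole vector of approximation errors tends to zero in Euclidean norm, so the bias is negligible relative to the standard error however ill-conditioned the design is. Given the design, what remains is a weighted sum of independent errors.

The correction has a price. We change the estimator and its standard error, and we strengthen the conditions on the errors. We also require either a conditionally centred regressor or a finer partition. Joint least squares needs rank and leverage conditions. A grouped version needs only full rank in each of a growing number of groups, for which we give primitive sufficient conditions.

The ingredients are classical. Limit theory through the weights and leverages of least squares goes back to Eicker (1963) and Huber (1973), and the variance estimator is that of White (1980). See Cattaneo et al. (2018) for many regressors and Hounyo (2026) for conditions specific to a contrast. Our treatment of the bias is familiar from series estimation (Andrews, 1991; Newey, 1997). Theorem 3(i) below adapts these arguments to the SLX model.

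Inference from the dispersion of group estimates follows Fama and MacBeth (1973) and Ibragimov and Müller (2010). Zhang et al. (2020) and Chang et al. (2023) also combine least squares fits over batches. We add a cap on the group weights, which makes it unnecessary for the group estimates to be normal or comparably precise. Our counterexample is related to the collinearity that Hayes and Levin (2024) and Wang and Jadbabaie (2025) find in parametric models on dense networks.

Section 2 gives the model and assumptions. Section 3 defines the estimators and states the results, and Section 4 concludes. All proofs are in the appendix, and none uses a result of OS.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ is the spectral norm, and $c,C$ are positive constants that do not depend on $N$.

## 2. The spatial regression model

### 2.1. The baseline model

Unit $i$ has outcome $y_i$, regressor $x_i$ and location $u_i$. Distances are $d_{ij}=f(u_i,u_j)$ for a metric $f$. Let $\chi$ be a compact interval, and extend functions on $\chi$ by zero. For such a function $g$, let $W_g$ be the $N\times N$ matrix with zero diagonal and off-diagonal entries $g(d_{ij})$. In vector form, the model is

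$$Y=\lambda X+W_wX+\varepsilon. \tag{1}$$

We write $\mathcal F$ for the $\sigma$-field generated by the design $(x_i,u_i)_{i\le N}$.

Divide $\chi$ into $K$ cells $I_1,\dots,I_K$ of equal length, closed on the left. Fix $q$, and let $\mathcal S$ be the space of functions that are polynomials of degree at most $q$ on each cell. Take a basis $\phi=(\phi_1,\dots,\phi_p)'$ of $\mathcal S$, with $p=K(q+1)$ and each element supported on one cell. Put

$$\mathbb X=[W_{\phi_1}X,\dots,W_{\phi_p}X],\qquad D=[X,\mathbb X].$$

Let $\mathbb X_k$ contain the columns belonging to $I_k$. The orthogonal projections on the column spaces of $\mathbb X$ and $D$ are $P$ and $H$, and $M=I-P$. None of the estimators below depends on the choice of basis.

### 2.2. Assumptions

Assumptions A and B restate those of OS. Write $\alpha_N=N(N-1)$ and $p_k=\Pr(d_{12}\in I_k)$.

**Assumption A.**

(A1) The triples $(x_i,u_i,\varepsilon_i)$ are iid, with $E[x_i]=0$ and $E[x_i^4]<\infty$.

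(A2) The function $w$ has $q+1$ continuous derivatives on $\chi$.

(A3) The distances lie in $\chi$, where their density is bounded above and away from zero.

(A4) Given $x_i$ and $(d_{ij})_{j\ne i}$, the error $\varepsilon_i$ has mean zero, a continuous variance bounded away from zero, and a finite fourth moment.

(A5) $K/N\to0$ and $N/K^{q+1}\to0$.

**Assumption B.** The quantities $\Phi_0=E[X'MX]/N$ and $\Psi_0=E[\sum_i(MX)_i^2\varepsilon_i^2]/N$ are positive and finite, and $X'MX/N$ has a finite second moment. In the basis of monomials centred at the cell midpoints, the following matrices are finite:

$$Q_k=\frac{E[\mathbb X_k'\mathbb X_k]}{\alpha_Np_k},\qquad A_k=\frac{E[\mathbb X_k'\operatorname{diag}(\varepsilon_i^2)\mathbb X_k]}{\alpha_Np_k}.$$

We have normalised these quantities as OS normalise their sample counterparts. The centring in A1 must refer to the population: centring $X$ in the sample gives $W_1X=-X$, hence $MX=0$, contrary to assumption B.

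The corrected results use the following assumption in place of A and B.

**Assumption C.**

(C1) The triples $(x_i,u_i,\varepsilon_i)$ are iid, $E[x_i^2]<\infty$, and A2 holds.

(C2) $E[\varepsilon_i\mid x_i,u_i]=0$, $E[\varepsilon_i^2\mid x_i,u_i]\ge c$ and $E[\varepsilon_i^4\mid x_i,u_i]\le C$.

(C3) Either $E[x_i\mid u_i]=0$ and $N/K^{q+1}\to0$, or $N^{3/2}/K^{q+1}\to0$.

Condition C2 allows heteroscedasticity of unknown form. Unlike A4, it conditions on the location and bounds the fourth moment uniformly. The first alternative in C3 keeps the undersmoothing condition of A5.

## 3. Partitioning estimators for the SLX model

### 3.1. Estimation

**The published estimator.** Fix $d\in I_k$, and let $\varphi$ be the vector of the $q+1$ basis functions on $I_k$. Equations (5)–(7) of OS define

$$\widehat\lambda=\frac{X'MY}{X'MX},\qquad \widehat w(d)=\varphi(d)'(\mathbb X_k'\mathbb X_k)^{-1}\mathbb X_k'(Y-\widehat\lambda X). \tag{2}$$

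Given residuals $e_i$, their variance estimator is $\widehat V_K(d)=\alpha_N\varphi(d)'G^{-1}G_eG^{-1}\varphi(d)$, where

$$G=\sum_{i\ne j}x_j^2\varphi(d_{ij})\varphi(d_{ij})',\qquad G_e=\sum_{i\ne j}e_i^2x_j^2\varphi(d_{ij})\varphi(d_{ij})'.$$

Their Theorems 1 and 2 assert that, under assumptions A and B,

$$\sup_{d\in\chi}|\widehat w(d)-w(d)|=O_p\big(\sqrt K/N+K^{-(q+1)}\big), \tag{3}$$

$$\sqrt{\alpha_N}\,\frac{\widehat w(d)-w(d)}{\widehat V_K^{1/2}(d)}\xrightarrow{d}N(0,1)\quad\text{for each }d\in\chi. \tag{4}$$

By A5, the bound in (3) is $O_p(\sqrt K/N)$.

**The joint estimator.** When $D$ has full column rank, regressing $Y$ on $D$ gives

$$\widetilde w(d)=a(d)'Y,\qquad a(d)=D(D'D)^{-1}(0,\phi(d)')'.$$

Its robust variance estimator is $\widetilde\sigma^2(d)=\sum_i a_i(d)^2e_i^2$, with $e=(I-H)Y$. The weights satisfy

$$a(d)'X=0,\qquad a(d)'W_gX=g(d)\quad\text{for all }g\in\mathcal S. \tag{5}$$

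**The grouped estimator.** Split the indices in advance into $B$ groups, each of size at least $\lfloor N/B\rfloor$. Run the joint regression on the rows $D_b$ of $D$ that belong to group $b$. The spatial regressors still sum over all $N$ units. This gives $\widetilde w_b(d)=a_b'Y$, where $a_b\in\mathbb R^N$ vanishes outside group $b$ and satisfies (5).

Let $s_b=\|a_b\|$, which is positive by (5), and let $s$ be the $\lceil B/2\rceil$-th smallest $s_b$. With $\omega_b=\min(1,s/s_b)$ and $\Omega=\sum_b\omega_b$, define

$$\overline w(d)=\frac1\Omega\sum_b\omega_b\widetilde w_b(d),\qquad \overline\sigma^2(d)=\frac1{\Omega^2}\sum_b\omega_b^2\big(\widetilde w_b(d)-\overline w(d)\big)^2.$$

If all groups have the same Gram matrix, then $\overline w=\widetilde w$. Otherwise, grouping may lose precision.

### 3.2. A counterexample

Let $u_i$ be uniform on $[0,1)$ and let $x_i,\varepsilon_i$ be standard normal, all independent. Writing $u^{(l)}$ for the $l$-th binary digit of $u$, take the weighted Hamming metric

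$$f(u,v)=\sum_{l\ge1}2^{-l}|u^{(l)}-v^{(l)}|.$$

Set $\chi=[0,1]$, $\lambda=1$, $w\equiv1$ and $q=4$. Let $K$ be the largest power of two not exceeding $N^{2/9}$.

**Theorem 1:** *In this design, the following hold for each fixed $d\in[0,1)$.*

*(i) Assumptions A, B and C are satisfied, and $\Phi_0=\Psi_0\to1$. The matrix $D$ has full column rank with probability tending to one. Moreover, $\max_iH_{ii}=o_p(1)$ and $\sup_{t\in\chi}\|a(t)\|=O_p(K^{3/2}/N)$.*

*(ii) $\widehat w(d)\xrightarrow{d}\zeta^2$, where $\zeta\sim N(0,1)$. Hence (3) fails, and (4) fails for every positive variance estimator.*

*(iii) $|\widetilde w(d)-w(d)|^{-1}=O_p(N/K)$, whereas $\widehat V_K(d)=O_p(K)$ when computed from the joint residuals. Hence (3) and (4) also fail for the joint estimator.*

The gap in the published proof is in its equation (A.7). Let $\Gamma_l$ be the coefficient vector of block $l$. The estimation error of block $k$ in (2) contains the term

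$$(\mathbb X_k'\mathbb X_k)^{-1}\sum_{l\ne k}\mathbb X_k'\mathbb X_l\Gamma_l,$$

which (A.7) omits. In ordinary partitioning regression this term vanishes, since each observation lies in one cell. Here a unit has neighbours in many cells, so the blocks are not orthogonal.

### 3.3. Asymptotic convergence of the corrected estimators

We begin with the approximation error.

**Lemma 1:** *Under assumption C, for each $d\in\chi$ there is a $g\in\mathcal S$ such that $g(d)=w(d)$, $\sup_\chi|w-g|\le CK^{-(q+1)}$, and $\rho=W_{w-g}X$ satisfies $\|\rho\|=o_p(1)$.*

By (1), any weight vector $a$ satisfying (5) therefore gives the exact identity

$$a'Y-w(d)=a'\varepsilon+a'\rho. \tag{6}$$

Lemma 1 also yields a replacement for (3), in which an observable quantity takes the place of $\sqrt K/N$.

**Theorem 2:** *Let assumption C hold, and let $D$ have full column rank with probability tending to one. Then*

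$$\sup_{d\in\chi}|\widetilde w(d)-w(d)|=O_p\Big(\tau_K\sup_{d\in\chi}\|a(d)\|+K^{-(q+1)}\Big),$$

*with $\tau_K=K^{1/4}$. If $E[e^{t\varepsilon_i}\mid x_i,u_i]\le e^{Ct^2}$ for all real $t$, one may take $\tau_K=\sqrt{\log K}$.*

The next lemma handles normality and studentisation together.

**Lemma 2:** *For each $N$, let $\eta_1,\dots,\eta_n$ be independent given $\mathcal F$, with conditional mean zero, variance at least $c$ and fourth moment at most $C$. Let $v$ be an $\mathcal F$-measurable unit vector with $\sum_iv_i^4=o_p(1)$. If a random variable $T$ and a random vector $z$ satisfy*

$$T=\sum_iv_i\eta_i+o_p(1),\qquad \sum_i(z_i-v_i\eta_i)^2=o_p(1),$$

*then $T/\|z\|\xrightarrow{d}N(0,1)$.*

We can now state the corrected form of (4).

**Theorem 3:** *Let assumption C hold, and fix $d\in\chi$.*

*(i) Suppose that $D$ has full column rank with probability tending to one, and that*

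$$L_N=\sum_i\frac{a_i(d)^2}{\|a(d)\|^2}H_{ii}=o_p(1).$$

*Then $(\widetilde w(d)-w(d))/\widetilde\sigma(d)\xrightarrow{d}N(0,1)$.*

*(ii) Suppose that $B\to\infty$ and that, with probability tending to one, every $D_b$ has full column rank. Then $(\overline w(d)-w(d))/\overline\sigma(d)\xrightarrow{d}N(0,1)$.*

The quantity $L_N$ is observable and is at most $\max_iH_{ii}$. Thus Theorems 2 and 3(i) apply to the counterexample, where the joint estimator is uniformly consistent and its robust $t$-statistic is asymptotically normal. The rank condition in part (ii) can be verified for a general metric.

**Proposition 1:** *Let $(x_i,u_i)$ be iid, and let the law of $x_i$ given $u_i$ be almost surely atomless. Suppose that, for all $u$ in a set of positive probability, $f(u,u_2)$ has a density on $\chi$ bounded below by $c$. If $BK\log N/N\to0$, then every $D_b$ has full column rank with probability tending to one.*

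A suitable $B\to\infty$ exists whenever $K\log N/N\to0$, which is the first condition in A5 up to a logarithm. The choice $u_i=x_i$, used in the simulations of OS, is not covered by Proposition 1. In that case Theorem 3 needs the second alternative in C3 and a separate check of its design conditions.

## 4. Conclusions

The uniform rate and the normal limit stated by OS do not follow from their assumptions, whether the cells are fitted separately or jointly. Under assumption C and the design conditions of Theorem 3, pointwise normal inference can be recovered by a short conditional argument.

The length of the resulting confidence intervals depends on the design, and we do not prove that it tends to zero in general. We also do not treat the supremum test of OS. Since our counterexample has $w\ne0$, it does not determine the size of their tests of no spatial effects.

## A. Mathematical proofs

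The rank conditions define events in $\mathcal F$ whose probability tends to one. Working on these events leaves the conditional law of the errors unchanged.

**Proof of Theorem 1.** The digits of $d_{ij}$ are the sums modulo two of those of $u_i$ and $u_j$. Given $u_j$, the distances $d_{ij}$, $i\ne j$, are therefore iid uniform. In particular, the distances of two different unordered pairs are independent. Since $K^4/N\to0$ and $N/K^5\to0$, assumptions A and C hold.

Take for $\phi$ the rescaled Legendre polynomials on the cells. They are orthonormal in $L^2[0,1]$ and bounded by $3\sqrt K$.

*Preliminaries.* For $m=\sum_lm_l2^{l-1}$ with $m_l\in\{0,1\}$, let $\psi_m(t)=\prod_l(-1)^{m_lt^{(l)}}$ be the Walsh function (Fine, 1949). These functions are orthonormal, and the first $2^n$ of them span the step functions on dyadic intervals of length $2^{-n}$. Almost surely, $\psi_m(d_{ij})=\psi_m(u_i)\psi_m(u_j)$.

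Averaging over ever finer dyadic intervals converges to the identity on the finite-dimensional space of quartic polynomials. Rescaling to each cell, we obtain a fixed $r$ such that, with $J=2^rK$,

$$\sum_{m<J}\langle g,\psi_m\rangle^2\ge\frac14\int_0^1g^2\qquad\text{for all }g\in\mathcal S. \tag{A.1}$$

Let $\Theta$ be the $N\times J$ matrix with entries $\psi_m(u_i)$, and put $\Sigma=\Theta'\Theta/N$ and $\xi=\Theta'X/\sqrt N$. Then $E\|\Sigma-I\|^2\le J^2/N\to0$. Given the locations, $\xi\sim N(0,\Sigma)$. When $\|\Sigma-I\|\le1/2$, the Kullback–Leibler divergence of this law from $N(0,I)$ is

$$\tfrac12(\operatorname{tr}\Sigma-J-\log\det\Sigma)\le\|\Sigma-I\|^2.$$

By Pinsker's inequality, the law of $\xi$ is within $o(1)$ of $N(0,I)$ in total variation. Hence, as for independent standard normals,

$$\min_{m<K}|\xi_m|=O_p(1/K),\qquad \Big(\min_{m<J}|\xi_m|\Big)^{-1}=O_p(K). \tag{A.2}$$

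With probability tending to one, $\|\Sigma\|_{op}\le2$. The indicator of a cell is a combination of the $\psi_m$, $m<K$, whose squared coefficients sum to $1/K$. On this event each cell thus contains at most $2N/K$ locations. For fixed $i$, the condition $d_{ij}\in I_k$ confines $u_j$ to one cell, so

$$\text{each row of each }W_{\phi_l}\text{ has at most }2N/K\text{ nonzero entries.} \tag{A.3}$$

Finally, $E[\psi_m(u_i)\phi_l(d_{ij})\mid u_j]=\psi_m(u_j)\langle\phi_l,\psi_m\rangle$. Consequently,

$$(\Theta'\mathbb X)_{ml}=(N-1)\sqrt N\,\xi_m\langle\phi_l,\psi_m\rangle+\Delta_{ml},\qquad E[\Delta_{ml}^2]\le N^2. \tag{A.4}$$

Indeed, $\Delta_{ml}$ is the sum over $i\ne j$ of the terms $x_j\{\psi_m(u_i)\phi_l(d_{ij})-\psi_m(u_j)\langle\phi_l,\psi_m\rangle\}$. These are centred and uncorrelated, with variance at most one.

*Part (i).* By (A.1) and (A.4), every unit vector $\theta\in\mathbb R^p$ satisfies

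$$\|\Theta\|_{op}\|\mathbb X\theta\|\ge\|\Theta'\mathbb X\theta\|\ge\tfrac12(N-1)\sqrt N\min_{m<J}|\xi_m|-\|\Delta\|.$$

Here $\|\Theta\|_{op}=O_p(\sqrt N)$ and $\|\Delta\|=O_p(NK)=o_p(N^{3/2}/K)$. By (A.2), $\mathbb X'\mathbb X$ is invertible with probability tending to one, and

$$\|(\mathbb X'\mathbb X)^{-1}\|_{op}=O_p(K^2/N^2). \tag{A.5}$$

Each coordinate $X'W_{\phi_l}X$ of $\mathbb X'X$ has second moment $2\alpha_N$. Thus $\|PX\|^2=O_p(K^3)=o_p(N)$, and $X'MX/N\to1$ in probability. This proves the rank statement.

Since $0\le X'MX\le\|X\|^2$, the second moment of $X'MX/N$ is at most three. Uniform integrability gives $\Phi_0=\Psi_0\to1$. The entries of $Q_k=A_k$ are averages over $I_k$ of centred monomials, so they are bounded by one. This verifies assumption B.

By (A.3), the entries of $\mathbb X$ are, given the locations, centred normals with variance at most $18N$. Their largest square is therefore $O_p(N\log N)$. With (A.5), this gives $\max_iP_{ii}=O_p(K^3\log N/N)=o_p(1)$. Also,

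$$H_{ii}-P_{ii}=\frac{(MX)_i^2}{X'MX}\le\frac{2\max_jx_j^2+2\|PX\|^2}{X'MX}=o_p(1).$$

Lastly, $\|a(t)\|^2=\phi(t)'S^{-1}\phi(t)$, where

$$S=\mathbb X'\mathbb X-\frac{\mathbb X'XX'\mathbb X}{\|X\|^2}\succeq\Big(1-\frac{\|PX\|^2}{\|X\|^2}\Big)\mathbb X'\mathbb X.$$

As $\|\phi(t)\|^2\le CK$, the bound on $a(t)$ follows from (A.5).

*Part (ii).* Let $\varphi_0=\sqrt K\,1_{I_k},\varphi_1,\dots,\varphi_4$ be the basis functions on the cell containing $d$. Pairwise independence of the distances gives

$$\operatorname{tr}(W_{\varphi_s}W_{\varphi_t})=\sum_{i\ne j}\varphi_s(d_{ij})\varphi_t(d_{ij})=\alpha_N\delta_{st}+O_p(N\sqrt K).$$

Given the locations, this trace is the mean of both $(\mathbb X_k'\mathbb X_k)_{st}=X'W_{\varphi_s}W_{\varphi_t}X$ and $G_{st}$. By (A.3), the symmetric matrix $W_{\varphi_s}$ has absolute row sums, and hence spectral norm, at most $6N/\sqrt K$. The two conditional variances are therefore at most

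$$2\|W_{\varphi_s}\|_{op}^2\|W_{\varphi_t}\|^2=O_p(N^4/K)\qquad\text{and}\qquad2N(18N)^2,$$

respectively. It follows that

$$\mathbb X_k'\mathbb X_k/N^2\xrightarrow{p}I,\qquad G/N^2\xrightarrow{p}I. \tag{A.6}$$

In this design $Y=\sqrt N\xi_0\mathbf 1+\varepsilon$, and $\widehat\lambda=1+X'M\varepsilon/X'MX=O_p(1)$. Both $\mathbb X_k'X$ and $\mathbb X_k'\varepsilon$ are $O_p(N)$ by their second moments. Using (A.4) with $m=0$ to evaluate $\mathbb X_k'\mathbf 1$, we obtain

$$\mathbb X_k'(Y-\widehat\lambda X)=\alpha_NK^{-1/2}\xi_0^2\,(1,0,0,0,0)'+O_p(N^{3/2}).$$

Substitute this and (A.6) into (2). Since $\varphi_0(d)=\sqrt K$ and $\|\varphi(d)\|\le C\sqrt K$, the result is $\widehat w(d)=\xi_0^2+o_p(1)$, with $\xi_0\sim N(0,1)$.

In particular, $\Pr(\widehat w(d)>w(d))\to\Pr(|\zeta|>1)<1/2$. Statement (4), with any positive denominator, would force this limit to be $1/2$.

*Part (iii).* For $m<K$ we have $\psi_m\in\mathcal S$, and the $i$-th entry of $X+W_{\psi_m}X$ is $\sqrt N\xi_m\psi_m(u_i)$. By (5),

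$$1=|\psi_m(d)|=|a(d)'(X+W_{\psi_m}X)|\le\|a(d)\|\,N|\xi_m|.$$

Thus $\|a(d)\|^{-1}=O_p(N/K)$ by (A.2). Given $\mathcal F$, the error $\widetilde w(d)-w(d)=a(d)'\varepsilon$ is $N(0,\|a(d)\|^2)$, which proves the first claim.

The joint residuals satisfy $E[e_i^2\mid\mathcal F]=1-H_{ii}\le1$, so $E[\operatorname{tr}G_e]\le5N^2$. With (A.6), this gives $\widehat V_K(d)=O_p(K)$. Both $N|\widetilde w(d)-w(d)|/\sqrt K$ and the absolute $t$-statistic therefore tend to infinity in probability. □

**Proof of Lemma 1.** On each cell, let $g$ be the Taylor polynomial of $w$ of degree $q$. Expand about $d$ in the cell containing $d$, and about the midpoint elsewhere. Then $R=w-g$ vanishes at $d$ and is bounded by $CK^{-(q+1)}$.

Put $\mu(u)=E[x_i\mid u_i=u]$. Squaring $\rho_i=\sum_{j\ne i}R(d_{ij})x_j$ and conditioning on the locations gives

$$E\|\rho\|^2\le CK^{-2(q+1)}\big\{N^2E[x_1^2]+N^3(E|\mu(u_1)|)^2\big\}.$$

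This tends to zero under either alternative in C3. □

**Proof of Theorem 2.** Take $g$ and $\rho$ from Lemma 1, for any one point of $\chi$. By (5), $\widetilde w(t)-g(t)=a(t)'(\varepsilon+\rho)$, and this function belongs to $\mathcal S$. Choose $q+1$ interior points in each cell, at the same relative positions. By equivalence of norms on polynomials of degree at most $q$, the supremum of $|\widetilde w-g|$ is at most $C$ times its maximum over these $p$ points.

At each point, $|a(t)'\rho|\le\|a(t)\|\|\rho\|$. For every $\mathcal F$-measurable unit vector $v$, C2 gives

$$E[(v'\varepsilon)^4\mid\mathcal F]\le C\sum_iv_i^4+3C\sum_{i\ne j}v_i^2v_j^2\le3C. \tag{A.7}$$

By a union bound, the maximum of $|a(t)'\varepsilon|/\|a(t)\|$ over the $p$ points is $O_p(K^{1/4})$. Under the exponential moment condition, $E[e^{tv'\varepsilon}\mid\mathcal F]\le e^{Ct^2}$, and the union bound gives $O_p(\sqrt{\log K})$. Adding the bound on $|w-g|$ completes the proof. □

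**Proof of Lemma 2.** Let $\sigma^2=\sum_iv_i^2E[\eta_i^2\mid\mathcal F]\ge c$. We use the Berry–Esseen inequality (Feller, 1971, Section XVI.5). For independent centred summands of total variance one, it bounds the Kolmogorov distance of their sum from $N(0,1)$ by an absolute constant times the sum of their third absolute moments.

Applied given $\mathcal F$ to $\sum_iv_i\eta_i/\sigma$, the bound is at most

$$C\sum_i|v_i|^3\le C\Big(\sum_iv_i^4\Big)^{1/2}=o_p(1).$$

By bounded convergence, $\sum_iv_i\eta_i/\sigma$ tends in law to $N(0,1)$, and hence so does $T/\sigma$. Next, $\sum_iv_i^2\eta_i^2$ has conditional mean $\sigma^2$ and conditional variance at most $C\sum_iv_i^4=o_p(1)$. The triangle inequality then gives $\|z\|/\sigma\xrightarrow{p}1$. □

**Proof of Theorem 3.** *Part (i).* Write $a=a(d)$. We apply Lemma 2 with

$$\eta=\varepsilon,\qquad v=\frac a{\|a\|},\qquad T=\frac{\widetilde w(d)-w(d)}{\|a\|},\qquad z_i=v_ie_i.$$

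Since $Hv=v$ and $\sum_jH_{ij}^2=H_{ii}$, the Cauchy–Schwarz inequality gives $v_i^2\le H_{ii}$. Hence $\sum_iv_i^4\le L_N=o_p(1)$. By (6), $|T-v'\varepsilon|\le\|\rho\|=o_p(1)$. Finally, $e-\varepsilon=(I-H)\rho-H\varepsilon$, so

$$E\Big[\sum_i(z_i-v_i\varepsilon_i)^2\,\Big|\,\mathcal F\Big]\le\|\rho\|^2+CL_N=o_p(1).$$

Lemma 2 applies, and $T/\|z\|$ is the stated statistic.

*Part (ii).* Put $\eta_b=a_b'\varepsilon/s_b$ and $\beta_b=a_b'\rho/s_b$. The unit vectors $a_b/s_b$ have disjoint supports. Hence $\|\beta\|\le\|\rho\|=o_p(1)$, and the $\eta_b$ are independent given $\mathcal F$. They meet the moment conditions of Lemma 2 by C2 and (A.7).

Let $\gamma_b=\omega_bs_b=\min(s_b,s)$ and $v=\gamma/\|\gamma\|$. At least half of the $\omega_b$ equal one, and at least half of the $\gamma_b$ equal their maximum $s$. Therefore $\Omega\ge B/2$ and $\sum_bv_b^4\le\max_bv_b^2\le2/B\to0$. By (6),

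$$T:=\frac{\Omega\,(\overline w(d)-w(d))}{\|\gamma\|}=v'\eta+v'\beta=v'\eta+o_p(1),$$

$$z_b:=\frac{\omega_b(\widetilde w_b(d)-\overline w(d))}{\|\gamma\|}=v_b\eta_b+v_b\beta_b-\frac{\omega_bT}{\Omega}.$$

Since $v'\eta$ has bounded variance, $T=O_p(1)$. It follows that

$$\Big(\sum_b(z_b-v_b\eta_b)^2\Big)^{1/2}\le\|\beta\|+\frac{2|T|}{\sqrt B}=o_p(1).$$

Lemma 2 applies again, and $T/\|z\|$ is the stated statistic. □

**Proof of Proposition 1.** Let $\mathcal U$ be the set in the statement, $\pi>0$ its probability, and $n=\lfloor N/B\rfloor$. The probability that some group has no location in $\mathcal U$ is at most $B(1-\pi)^n\to0$.

For each unit $j$, split the other members of its group into $q+1$ batches of size at least $m=\lfloor(n-1)/(q+1)\rfloor$. Given $u_j\in\mathcal U$, the distances from $j$ to a given batch all miss a given cell with probability at most $e^{-c|\chi|m/K}$. Since $m/(K\log N)\to\infty$, the union bound $NK(q+1)e^{-c|\chi|m/K}$ tends to zero. Ties among these distances in $\chi$ have probability zero. Thus, with probability tending to one, each group contains a unit $j$ whose distances to the other members take at least $q+1$ distinct values in every cell.

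Fix such locations, and regard $\det(D_b'D_b)$ as a polynomial in $X$. Evaluate it at the $j$-th coordinate vector. The row of unit $j$ becomes $(1,0,\dots,0)$, and the other rows become $(0,\phi(d_{ij})')$. A nonzero element of $\mathcal S$ cannot have $q+1$ zeros in every cell, so this matrix has full column rank. The polynomial is therefore not identically zero.

Given the locations, the $x_i$ are independent and atomless. By Fubini's theorem and induction on the number of variables, they almost surely avoid the zero set of a nonzero polynomial. □
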